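# The Error Floor of Matrix Pursuits without Atom Corrections

Claude

*Autonomous unpublished manuscript*

## Abstract

Matrix pursuit adds rank-1 atoms greedily and refits their weights. It is known to fit the observations at a linear rate. We ask how close it gets to the matrix that generated them when the atoms themselves are never corrected. For noiseless Gaussian measurements with oversampling ratio $\kappa$, we show that every linear combination of the first $t$ atoms has error at least of order $t^{-\frac12\log_2(C\kappa)}$, for $t$ up to a constant fraction of the dimension of the factors. This holds even if the target is a single atom, and it covers sparse factors and inexact oracles. When the number of atoms per iteration doubles, we determine the whole error curve. That pursuit ends at an exact interpolant with relative error $2^{-(1/4+o(1))\log_2^2\kappa}$. Both results rest on a deterministic bound for the cancellation in a sum of rank-1 matrices.

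## 1 Introduction

Building a low-rank matrix one rank-1 term at a time is a standard way to control both its rank and the structure of its factors. The generalized matrix pursuit (GMP) of Khanna, Tschannen and Jaggi (2016) obtains each term, called an atom, from a linear minimization oracle (LMO). It allows two kinds of correction. The weights of all atoms are refitted in every iteration, which is cheap. The atoms may also be moved, which is a non-convex problem and is left optional. The linear convergence guarantee does not need this second step.

That guarantee concerns the fit to the observations. In this paper we study the distance to the unknown matrix, and ask: *how much accuracy can weight corrections alone provide?*

The following heuristic suggests the answer. An atom computed from incomplete data points in a slightly wrong direction, and no weight can repair this. Subtracting it replaces one singular value of the error by two smaller ones. Each further order of accuracy should therefore cost twice as many atoms as the previous one. Progress should stop when the rank of the error reaches the largest rank that the measurements resolve.

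Two difficulties stand between this picture and a lower bound. The same measurements are reused in every iteration, so the errors of different atoms are dependent. Moreover, the factors may be exponentially ill-conditioned, so well-chosen weights might cancel these errors. We address both.

**Related work:** Wang et al. (2014) introduced the unstructured form of GMP. They bound its residual with contraction factor $\sqrt{1-1/n}$ on $n\times n$ matrices, and analyze a sensing variant under a restricted isometry assumption. Stronger guarantees are known for methods that revise their factors. Examples are ADMiRA (Lee and Bresler, 2010), singular value projection (Jain et al., 2010) and GECO (Shalev-Shwartz et al., 2011; Khanna et al., 2017).

Negative results for the related Frank-Wolfe method concern the objective value on specially chosen instances (Jaggi, 2013; Halbey et al., 2026; Garber, 2026). Ours concern the recovery error on typical instances, where the objective does converge linearly. We know of no earlier quantitative lower bound of this kind. To handle the reuse of measurements we borrow the Gaussian conditioning technique of Bolthausen (2014) and Bayati and Montanari (2011).

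**Contributions.**

- We prove that a sum of rank-1 matrices can cancel only to a polynomial extent if each factor stays away from the span of its predecessors (Section 2).
- We deduce a polynomial lower bound on the recovery error of GMP, for structured atoms and arbitrary final weights (Section 3).
- For an oracle that returns batches of doubling size, we prove matching upper and lower bounds up to termination, including the leading constant in the exponent (Section 4).

**Notation.** We write $\|\cdot\|$ for the Euclidean and Frobenius norms, $\|\cdot\|_{\rm op}$ for the spectral norm and $\|\cdot\|_*$ for the nuclear norm. The rank-$b$ truncated SVD of $Z$ is $[Z]_b$, and $P_U$ is the orthogonal projection onto $U$. For vectors $(u_i)_{i\in S}$, $\operatorname{vol}(u_S)$ is the square root of their Gram determinant. We put $\lg=\log_2$. Positive constants $c,C$ may change from line to line.

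## 2 Cancellation in Sums of Rank-1 Atoms

We begin with a result that involves neither randomness nor an algorithm.

**Theorem 1.** *Let $u_1,\dots,u_N$ and $v_1,\dots,v_N$ be unit vectors. Let $g:(0,\infty)\to(0,1]$ be nondecreasing, and suppose that*
$$\operatorname{vol}(u_S)\operatorname{vol}(v_S)\ge g(|S|)^{2|S|}$$
*for every nonempty $S\subseteq\{1,\dots,N\}$. Put*
$$\gamma(x)=\lg\frac{60}{g(x/2)},\qquad w(x)=\exp\Big(-\int_1^x\gamma(y)\,\frac{dy}{y}\Big).$$
*Then, for all real weights $\alpha_i$,*
$$\Big\|\sum_i\alpha_iu_iv_i^\top\Big\|_*\ \ge\ \mathrm e^{-\gamma(1)}\,w(2N)\sum_i|\alpha_i|.$$
*For constant $g$, the factor in front of the last sum is $(2\mathrm eN)^{-\lg(60/g)}$.*

**Discussion.** The hypothesis holds with constant $g$ if each $u_i$ and each $v_i$ is at distance at least $g$ from the span of its predecessors. The factor then also equals $(g/60)^{\lg N+\lg(2\mathrm e)}$. The power $\lg N$ is optimal up to an additive constant. Indeed, for a rank-1 target, the method of Section 4 produces $N=2^j$ pairs with $g$ of order $\kappa^{-1/2}$ and a combination of relative size $O_N(g^{\lg N})$; see (9) and (10).

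### 2.1 Relationship with Khatri–Rao bounds

Theorem 1 bounds the least singular value of a Khatri–Rao product. Deterministic bounds such as that of Luo and Yang (2026) use the least singular values of column submatrices of the two factors. Under our hypothesis these can be exponentially small in $N$. Bhaskara et al. (2014) obtain polynomial bounds when vectors fixed in advance are perturbed independently. In a pursuit, however, later atoms are chosen precisely to cancel the perturbations of earlier ones.

## 3 Structured Matrix Pursuit

**Measurements.** Fix $Y\in\mathbb R^{n\times n}$ of rank $r\ge1$. Let $\mathcal M:\mathbb R^{n\times n}\to\mathbb R^m$ have independent $N(0,1/m)$ entries, and let
$$f(X)=\tfrac12\|\mathcal M(Y-X)\|^2.$$
This is the matrix completion objective with Gaussian measurements in place of entries.

**Atoms.** For $i=1,2$, let $\mathcal F_i$ be a finite family of $k$-dimensional subspaces of $\mathbb R^n$, and let $\mathcal A_i$ be the set of unit vectors in their union. Assume $|\mathcal F_1||\mathcal F_2|\le\mathrm e^{Bk}$. Unstructured factors have $k=n$ and $B=0$. Factors with at most $k$ nonzero entries have $B=2\ln(\mathrm en/k)$. Define
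$$\kappa=m/k,\qquad |Z|_{\mathcal A}=\max_{u\in\mathcal A_1,\,v\in\mathcal A_2}u^\top Zv.$$

> **Algorithm 1: Pursuit without atom corrections**
>
> Set $X_0=0$ and $\rho_0=\mathcal MY$. For $j=1,2,\dots$, while $\rho_{j-1}\ne0$:
>
> 1. Compute the negative gradient $Z_{j-1}=\mathcal M^*\rho_{j-1}$.
> 2. Obtain $H_j$ by calling the oracle on $Z_{j-1}$.
> 3. Let $X_j$ minimize $f$ over $\operatorname{span}(H_1,\dots,H_j)$.
> 4. Set $\rho_j=\mathcal M(Y-X_j)$.

After termination we keep the iterate and the span constant. The oracle is a measurable function of its input and, possibly, of independent randomness.

**Oracle.** Let $\theta\in(0,1]$. An oracle is *$\theta$-admissible* if on input $Z$ it returns an atom $uv^\top$ with two properties:

- $u^\top Zv\ge\theta|Z|_{\mathcal A}$.
- $u$ maximizes $\langle\cdot,Zv\rangle$ over $\mathcal A_1$, and $v$ maximizes $\langle\cdot,Z^\top u\rangle$ over $\mathcal A_2$.

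The second property says that $(u,v)$ is a fixed point of the alternating atomic power method of Khanna et al. (2016). The exact LMO is $1$-admissible. With such an oracle, Algorithm 1 is GMP with the optional atom correction omitted.

**Theorem 2.** *There are $c,C>0$, depending only on $B$ and $\theta$, with the following property. Let $Ck\le m\le k^2/4$ and let the oracle be $\theta$-admissible. With probability at least $1-\mathrm e^{-ck}$, we have $\|\rho_t\|\le\mathrm e^{-ct/\kappa}\|\rho_0\|$ for all $t$, while*
$$\min_{X\in\operatorname{span}(H_1,\dots,H_t)}\frac{\|Y-X\|}{\|Y\|}\ \ge\ \big(6(r+t)\big)^{-\frac12\lg(C\kappa)}\qquad\text{whenever } r+t\le k/5.$$

The residual thus decays exponentially and the error at best polynomially. The bound holds even for weights chosen with knowledge of $Y$. Combining the two estimates gives a floor under the usual stopping rule.

**Corollary 3.** *Fix $r,B,\theta$, and let $\kappa\to\infty$ with $k\ge\kappa^2$. Stop when $\|\rho_t\|\le\tau\|\rho_0\|$, where $\ln(1/\tau)\le\kappa^{o(1)}$. With probability tending to one, every iterate computed has relative error at least $2^{-(1/2+o(1))\lg^2\kappa}$.*

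No fixed power of $1/\kappa$ could replace this bound.

**Proposition 4.** *Use unstructured atoms and the exact LMO. For all $r$ and $q$ there are $t$ and $K$ such that, if $Kn\le m\le n^2/4$, then $\|Y-X_t\|\le K\kappa^{-q}\|Y\|$ with probability at least $1-\mathrm e^{-cn}$.*

### 3.1 Relationship with corrective variants

GECO uses the same LMO for unstructured atoms, but it refits over all products $u_iv_j^\top$ of the factors found so far. Khanna et al. (2017) show that it achieves $f(X_t)\le\mathrm e^{-ct/r}f(0)$ as long as the restricted condition number at rank $r+t$ is bounded. In our model this holds up to $t=c\kappa$, where GECO has relative error $O(\mathrm e^{-c\kappa/r})$. With the same number of atoms, GMP has error at least $2^{-(1/2+o(1))\lg^2\kappa}$. Revising the factors therefore improves the accuracy from quasi-polynomial to exponential in $\kappa$.

## 4 Pursuit with a Batched Oracle

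We now take unstructured atoms, so that $\kappa=m/n$, and let the oracle return several atoms at once:
$$H_j=[Z_{j-1}]_{b_j}.$$
Up to scale, this is the exact LMO for the unit-norm matrices of rank at most $b_j$. The schedule $b_j=1$ gives GMP. The *doubling schedule* $b_j=\min(n,2^{j-1}r)$ matches the a priori bound on the rank of $Y-X_{j-1}$.

**Theorem 5 (Error curve and floor).** *Use the doubling schedule. Let $C\le\kappa\le\sqrt n$, and write $\ell=\lg\kappa$ and $\bar\jmath=\min(j,\ell)$. With probability at least $1-\mathrm e^{-cn}$, for all $j\ge1$,*
$$\lg\frac{\|Y-X_j\|}{\|Y\|}=-\frac{\bar\jmath\,(2\ell-\bar\jmath)}4+O(\ell+\bar\jmath\lg\bar\jmath).$$
*The algorithm terminates at a matrix $X_\infty$ with $\mathcal MX_\infty=\mathcal MY$ and*
$$\frac{\|Y-X_\infty\|}{\|Y\|}=2^{-\frac14\lg^2\kappa+O(\lg\kappa\,\lg\lg\kappa)}.$$
*All constants depend only on $r$.*

**Discussion.** Within this range of $\kappa$, the number of measurements needed for final error $\varepsilon$ is
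$$m=n\cdot2^{(2+o(1))\sqrt{\lg(1/\varepsilon)}}.$$
ADMiRA and singular value projection, which discard old atoms, reach every accuracy with $m=O(rn)$.

After $j$ iterations the doubling schedule has used $t=r(2^j-1)$ atoms. If $t\to\infty$ with $t=\kappa^{o(1)}$, its error is $t^{-(1/2+o(1))\lg\kappa}$, which is the exponent in Theorem 2. No schedule improves this exponent by more than a constant factor.

**Proposition 6.** *Let $Cn\le m\le n^2/4$ and fix any schedule. With probability at least $1-\mathrm e^{-cn/\kappa}$,*
$$\|Y-X_j\|\ge(6N)^{-\frac32\lg(C\kappa)}\|Y\|\qquad\text{whenever } N:=r+\sum_{i\le j}b_i\le\frac{cn}{\kappa\ln n}.$$

## Conclusion and Future Work

Weight corrections suffice to fit Gaussian measurements at a linear rate, but they leave a recovery error that is quasi-polynomial in the oversampling. We determined this error for the doubling schedule.

For one atom per iteration our bounds do not match. The number of atoms in Proposition 4 is doubly exponential in $q$, while Theorem 2 forces only a single exponential. Theorem 2 also says nothing beyond $k/5$ atoms. Non-negative atoms, entrywise sampling and pursuit without refitting are not covered by our proofs.

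## A Proofs

### A.1 Proof of Theorem 1

Assume $\alpha\neq0$. Let $A=\sum_i\alpha_iu_iv_i^\top$ and $\nu=\|A\|_*$. Order the terms so that $a_i=|\alpha_i|$ is nonincreasing, and put $a_i=0$ for $i>N$. Let $e_l$ be the $l$-th elementary symmetric polynomial in the $a_i$, and define
$$\Phi_l=\sum_{i=0}^l e_{l-i}\frac{\nu^i}{i!}.$$
The following inequality expresses that cancelling $s$ atoms takes $s$ further ones.

**Proposition 7.** *For $1\le s\le N$, we have $(g(s)/30)^{2s}e_s^2\le\Phi_{2s}$.*

*Proof.* Let $1\le p\le s$. The $p$-th exterior power of $\sum_{i\le p}\alpha_iu_iv_i^\top$ has norm
$$a_1\cdots a_p\operatorname{vol}(u_1,\dots,u_p)\operatorname{vol}(v_1,\dots,v_p)\ \ge\ a_1\cdots a_p\,g(s)^{2s},$$
because appending unit vectors cannot increase a volume.

The same matrix equals $A-\sum_{i>p}\alpha_iu_iv_i^\top$. It is thus a sum of rank-1 matrices whose norms are the singular values of $A$ and the $a_i$ with $i>p$. Expanding the exterior power bounds its norm by the $p$-th elementary symmetric polynomial in these numbers. This is at most $\sum_{i\le p}e_{p-i}(a_{p+1},a_{p+2},\dots)\,\nu^i/i!$. Multiplying by $a_1\cdots a_p$ gives
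$$g(s)^{2s}(a_1\cdots a_p)^2\le\Phi_{2p}.\tag{1}$$
This also holds for $p=0$.

Put $T=\frac1{2s}\sum_{i>2s}a_i$. Split the indices at $2s$ and use $(2s)^l/l!\le\mathrm e^{2s}$ and $4\mathrm e^2<30$ to get
$$e_s\le\sum_{p=0}^s\binom{2s}pa_1\cdots a_p\frac{(2sT)^{s-p}}{(s-p)!}\le30^s\max_{0\le p\le s}a_1\cdots a_p\,T^{s-p}.\tag{2}$$
For $l<2s$,
$$(l+1)e_{l+1}=\sum_{|S|=l}\Big(\prod_{i\in S}a_i\Big)\sum_{i\notin S}a_i\ge2sT\,e_l.$$
Hence $e_{l+1}\ge Te_l$, and so $\Phi_{2s}\ge T^{2(s-p)}\Phi_{2p}$. Square (2) and apply (1). ∎

*Proof of Theorem 1.* Let $M=\max_{l\ge1}e_l^{1/l}/w(l)$, attained at some $s\le N$. Then $M\ge e_1=\sum_i|\alpha_i|$. Put $\omega_0=1$ and $\omega_l=(Mw(l))^l$, so that $e_l\le\omega_l$ for all $l$, with equality at $l=s$.

The function $\gamma$ is positive and nonincreasing. For $1\le l<2N$ we therefore have
$$\frac{\omega_{l+1}}{\omega_l}=Mw(l+1)\exp\Big(-l\int_l^{l+1}\gamma(y)\frac{dy}y\Big)\ge Mw(2N)\mathrm e^{-\gamma(1)}=:\mu,$$
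and also $\omega_1/\omega_0=M\ge\mu$.

Suppose that $\nu\le\mu$. Then $\Phi_{2s}\le\sum_i\omega_{2s-i}\mu^i/i!\le\mathrm e\,\omega_{2s}$. Moreover $w(2s)/w(s)\le2^{-\gamma(2s)}=g(s)/60$, so $\omega_{2s}\le(g(s)/60)^{2s}e_s^2$. Proposition 7 now yields $4^s\le\mathrm e$, which is false. Hence $\nu>\mu$, which proves the theorem. ∎

### A.2 Properties of the measurements and the residuals

**Uniform estimates.** Let $G$ be a standard Gaussian matrix. Let $T,T'$ be compact subsets of the unit spheres, with Gaussian widths $\mathrm w(T),\mathrm w(T')$. The inequalities of Gordon (1985) state that
$$\mathrm w(T)-\mathrm w(T')\le\mathbb E\min_{y\in T'}\max_{x\in T}x^\top Gy\le\mathbb E\max_{y\in T'}\max_{x\in T}x^\top Gy\le\mathrm w(T)+\mathrm w(T').$$
Both random variables are 1-Lipschitz in $G$, so Gaussian concentration applies. The unit-norm $k\times k$ matrices of rank at most $b\le k$ have width between $\frac12\sqrt{bk}$ and $2\sqrt{bk}$.

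Apply this with union bounds over pairs of subspaces and over ranks. For $Ck\le m\le k^2/4$, the following hold with probability at least $1-\mathrm e^{-ck}$, for all $y\in\mathbb R^m$.

- **(G1)** $|\mathcal M^*y|_{\mathcal A}\le C\|y\|$. Equivalently, $\|\mathcal MH\|\le C$ for every atom $H$.
- **(G2)** For one fixed pair $(F,F')\in\mathcal F_1\times\mathcal F_2$, we have $\|P_F(\mathcal M^*y)P_{F'}\|\ge\frac{k}{4\sqrt m}\|y\|$. In particular $|\mathcal M^*y|_{\mathcal A}\ge\|y\|/(4\sqrt\kappa)$.

In the unstructured case we also have the next two estimates.

- **(G3)** For each $b\le n$, $\big|\,\|[\mathcal M^*y]_b\|-\beta_b\|y\|\,\big|\le2\|y\|$, where $\beta_b$ is deterministic and $\frac12\sqrt{b/\kappa}\le\beta_b\le2\sqrt{b/\kappa}$.
- **(G4)** For all $X,X'$ of rank at most $b\le\kappa$, $|\langle\mathcal MX,\mathcal MX'\rangle-\langle X,X'\rangle|\le C\sqrt{b/\kappa}\,\|X\|\|X'\|$.

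The last is the restricted isometry property (cf. Candès and Plan, 2011). We never condition on (G1)–(G4). We only intersect them with other events.

**Lemma 8.** *For every $K>0$ there is $c_K>0$ such that the following holds. If $G$ is a $p\times q$ standard Gaussian matrix with $q\le p/4$, and $A$ is fixed, then $\sigma_{\min}(A+G)\ge c_K\sqrt p$ with probability at least $1-\mathrm e^{-Kp}$.*

*Proof.* Projecting away the range of $A$ leaves a standard Gaussian matrix with $p'\ge3p/4$ rows. Its least singular value is below $x(p'-q+1)/(\mathrm e\sqrt{p'})$ with probability at most $x^{p'-q+1}$ (Halko et al., 2011, Proposition A.3; for $q=1$ this is a chi-square tail bound). Take $x=\mathrm e^{-2K}$. ∎

**Angles.** Let $\phi_j$ be the angle between $\mathcal MH_j$ and $\rho_{j-1}$. Step 3 gives $\rho_j\perp\mathcal MH_1,\dots,\mathcal MH_j$ and
$$\|\rho_j\|\le\sin\phi_j\,\|\rho_{j-1}\|.\tag{3}$$
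If $\cos\phi_i\ge\iota>0$ for all $i\le j$, then every $X=\sum_{i\le j}a_iH_i$ satisfies
$$\sum_{i\le j}|a_i|\,\|\mathcal MH_i\|\le(3/\iota)^j\|\mathcal MX\|.\tag{4}$$
Indeed, pairing $\mathcal MX$ with $\rho_{j-1}$ gives $|a_j|\|\mathcal MH_j\|\le\|\mathcal MX\|/\iota$. Then $\|\mathcal M(X-a_jH_j)\|\le2\|\mathcal MX\|/\iota$, and induction applies.

**Increments.** Before termination, set
$$\hat\rho_j=\rho_j/\|\rho_j\|^2,\qquad\hat Z_j=\mathcal M^*\hat\rho_j,\qquad\Delta_j=\hat\rho_j-\hat\rho_{j-1},$$
with $\hat\rho_{-1}=0$. For $i\le j$ we have $\rho_i-\rho_j\perp\rho_j$, that is, $\langle\hat\rho_j,\rho_i\rangle=1$. Hence $\Delta_j\perp\rho_0,\dots,\rho_{j-1}$, and the $\Delta_j$ are mutually orthogonal. For $j\ge1$ we obtain
$$\frac{\|\Delta_j\|^2}{\|\hat\rho_j\|^2}=1-\frac{\|\rho_j\|^2}{\|\rho_{j-1}\|^2}\ge\cos^2\phi_j,\qquad\langle\hat Z_{j-1},H_j\rangle=-\langle\Delta_j,\mathcal MH_j\rangle.\tag{5}$$

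Let $\mathcal L_j=\operatorname{span}(Y,H_1,\dots,H_j)$. Let $U_j$ and $V_j$ be the spans of the columns and of the rows of these matrices.

**Lemma 9.** *On an enlarged probability space there are a filtration $(\mathcal G_j)$ and independent standard Gaussian $n\times n$ matrices $G_j$ with the following properties. The objects $H_1,\dots,H_j$, $\rho_0,\dots,\rho_j$ and $G_0,\dots,G_{j-1}$ are $\mathcal G_j$-measurable, and $G_j$ is independent of $\mathcal G_j$. Before termination,*
$$\hat Z_j=\Lambda_j+\frac1{\sqrt m}\sum_{i=0}^j\|\Delta_i\|\,G_i,$$
*where $\Lambda_j\in\mathcal L_j$ is determined by $\mathcal G_j$ and $P_{U_j}G_jP_{V_j}$.*

*Proof.* The algorithm sees $\mathcal M$ through the successive queries $\mathcal MY,\ \mathcal M^*\rho_0,\ \mathcal MH_1,\ \mathcal M^*\rho_1,\dots$. Each query is chosen from earlier answers and independent randomness. Let $\mathcal G_j$ record everything, including auxiliary variables, up to and including $\mathcal MH_j$ (or $\mathcal MY$ if $j=0$).

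Orthogonal components of an isotropic Gaussian are independent. By induction over the queries, conditionally on $\mathcal G_j$, the block of $\mathcal M$ from $\mathcal L_j^\perp$ to $\{\rho_0,\dots,\rho_{j-1}\}^\perp$ still has independent $N(0,1/m)$ entries.

The vector $\Delta_j$ is $\mathcal G_j$-measurable and lies in the latter space. It is almost surely nonzero by (5). So $\sqrt m\,P_{\mathcal L_j^\perp}\mathcal M^*\Delta_j/\|\Delta_j\|$ is conditionally standard Gaussian on $\mathcal L_j^\perp$. Add an auxiliary standard Gaussian on $\mathcal L_j$ to obtain $G_j$. The formula then holds with
$$\Lambda_j=\sum_{i\le j}P_{\mathcal L_i}\big(\mathcal M^*\Delta_i-m^{-1/2}\|\Delta_i\|G_i\big).$$
Here $P_{\mathcal L_j}\mathcal M^*\Delta_j$ is known from the restriction of $\mathcal M$ to $\mathcal L_j$, and $\mathcal L_j\subseteq U_j\otimes V_j$. After termination, draw the $G_j$ independently. ∎

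### A.3 Proof of Theorem 2

**Proposition 10.** *With probability at least $1-\mathrm e^{-ck}$, every atom $H_{j+1}=uv^\top$ with $r+j\le k/5$ satisfies $\operatorname{dist}(u,U_j)\ge c/\sqrt\kappa$ and $\operatorname{dist}(v,V_j)\ge c/\sqrt\kappa$.*

*Proof.* By symmetry it suffices to treat $u$. Admissibility, (5) and (G1) give $\theta|\hat Z_{j-1}|_{\mathcal A}\le C\|\Delta_j\|$. By (G1) also $|\hat Z_j-\hat Z_{j-1}|_{\mathcal A}\le C\|\Delta_j\|$. With $\hat Z_{-1}=0$, we get for all $j\ge0$
$$|\hat Z_j|_{\mathcal A}\le C\|\Delta_j\|.\tag{6}$$

Fix $(F,F')\in\mathcal F_1\times\mathcal F_2$. Let $F_0=F\cap U_j^\perp$, and let $F_1$ be its orthogonal complement in $F$. Then $\dim F_0\ge4k/5$ and $\dim F_1\le k/5$. Put $A_i=P_{F_i}\hat Z_jP_{F'}$ for $i=0,1$.

Condition on $\mathcal G_j$ and $P_{F_0^\perp}G_j$. By Lemma 9, $A_1$ is then fixed, while $A_0$ is a fixed matrix plus the Gaussian matrix $m^{-1/2}\|\Delta_j\|P_{F_0}G_jP_{F'}$. Lemma 8 gives
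$$\|A_0y\|\ge c\kappa^{-1/2}\|\Delta_j\|\|y\|\qquad\text{for all $y$ in the row space of $A_1$},\tag{7}$$
except with probability $\mathrm e^{-(B+1)k}$. By a union bound, (7) holds for all pairs $(F,F')$ and all $j$ in question.

Now choose a pair with $u\in F$ and $v\in F'$, and let $A=A_0+A_1$. Admissibility gives $Av=\sigma u$ and $A^\top u=\sigma v$, where
$$\theta|\hat Z_j|_{\mathcal A}\le\sigma\le\|A\|_{\rm op}\le|\hat Z_j|_{\mathcal A}.$$
Write $u=x_0+x_1$ with $x_i\in F_i$, and put $a=\|x_0\|\le\operatorname{dist}(u,U_j)$. Projecting $AA^\top u=\sigma^2u$ onto $F_0$ yields
$$A_0A_1^\top x_1=(\sigma^2I-A_0A_0^\top)x_0.$$
The right side has norm at most $|\hat Z_j|_{\mathcal A}^2\,a$. On the left, $\|A_1^\top x_1\|\ge x_1^\top Av=\sigma(1-a^2)$. By (7) and (6), $a\ge c\kappa^{-1/2}(1-a^2)$, which gives the claim. ∎

*Proof of Theorem 2.* By (G1) and (G2), $\cos\phi_j\ge c/\sqrt\kappa$. The residual bound follows from (3).

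List the $r$ singular pairs of $Y$, followed by the factors of $H_1,\dots,H_t$. By Proposition 10, this list satisfies the hypothesis of Theorem 1 with $g=c/\sqrt\kappa$. For $X$ in the span of the atoms, $Y-X$ is a combination of the listed pairs with $\sum|\alpha_i|\ge\|Y\|_*\ge\|Y\|$. Hence
$$\sqrt{r+t}\,\|Y-X\|\ge\|Y-X\|_*\ge\big(2\mathrm e(r+t)\big)^{-\frac12\lg(C\kappa)}\|Y\|.$$
Doubling $C$ absorbs the factor $\sqrt{r+t}$. ∎

Corollary 3 follows because the stopping rule is met after at most $1+C\kappa\ln(1/\tau)\le\kappa^{1+o(1)}$ iterations.

### A.4 Proof of Proposition 4

Fix $t_0$, and put $N=r+t_0$ and $t_1=t_0+N^2+1$. In this proof $\lesssim$ hides constants depending on $N$, and $\kappa$ is large in terms of $N$. We show that $\|\rho_{t_1}\|\lesssim\kappa^{-1/2}\|\rho_{t_0}\|$. Applying this $\lceil2q\rceil$ times and using (G4) proves the proposition. We may assume that the algorithm has not terminated by time $t_1$.

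Let $E_j=Y-X_j$. For $j\le t_1$, (G4) gives
$$\|Z_j-E_j\|_{\rm op}\lesssim\kappa^{-1/2}\|\rho_j\|,\qquad\|Z_j\|_{\rm op}\gtrsim\|\rho_j\|.$$
So $\cos\phi_j\gtrsim1$. By (4) and (G4), the atoms are uniformly independent: $\sum_{i\le t_1}|a_i|\lesssim\|\sum_{i\le t_1}a_iH_i\|$.

Let $d(\cdot)$ be the distance to $U_{t_0}\otimes V_{t_0}$. It vanishes at $E_{t_0}$ and at $H_1,\dots,H_{t_0}$. The equations for the top singular pair of $Z_j$ give
$$\|\rho_j\|\,d(H_{j+1})\lesssim d(E_j)+\kappa^{-1/2}\|\rho_j\|.$$
The difference $E_{j+1}-E_j$ is a combination of $H_1,\dots,H_{j+1}$ with coefficients $\lesssim\|\rho_j\|$. Since the residual norms decrease,
$$d(E_{j+1})\lesssim d(E_j)+\sum_{i\le j+1}\|\rho_{i-1}\|\,d(H_i).$$
Induction from $j=t_0$ shows that $\|\rho_{i-1}\|\,d(H_i)\lesssim\kappa^{-1/2}\|\rho_{t_0}\|$ for all $i\le t_1$.

As $t_1>N^2$, some nontrivial combination of the atoms is orthogonal to $U_{t_0}\otimes V_{t_0}$. Uniform independence then forces $d(H_i)\gtrsim1$ for some $i$. For this $i$, $\|\rho_{t_1}\|\le\|\rho_{i-1}\|\lesssim\kappa^{-1/2}\|\rho_{t_0}\|$. ∎

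### A.5 Proofs of Theorem 5 and Proposition 6

We first bound the angles, then the volumes.

**Proposition 11.** *Assume (G2)–(G4). Every schedule satisfies $\cos\phi_j\ge1/(16\sqrt\kappa)$. The doubling schedule satisfies*
$$\cos\phi_j\ge c,\qquad\|H_j\|\le C\|\mathcal MH_j\|,\qquad\sin\phi_j\le C\min\big\{(b_j/\kappa)^{1/2},(\kappa/b_j)^{1/4}\big\}.$$

*Proof.* Write $b=b_j$, $H=H_j$, $\rho=\rho_{j-1}$ and $Z=Z_{j-1}$. We have $\langle\mathcal MH,\rho\rangle=\|H\|^2$. By (G3) and duality, $\|\mathcal MH\|\le(\beta_b+2)\|H\|$. By (G2) and (G3), $\|H\|\ge\max\{\frac14\sqrt{b/\kappa},\,\beta_b-2\}\|\rho\|$. Therefore
$$\cos\phi_j\ge\frac{\max\{\frac14\sqrt{b/\kappa},\,\beta_b-2\}}{\beta_b+2},\qquad\|\mathcal MH\|\ge\frac{\|H\|^2}{\|\rho\|}\ge\tfrac14\sqrt{b/\kappa}\,\|H\|.$$
This proves the first claim. It also proves the others when $b\ge c_1\kappa$, for any fixed $c_1>0$.

Now let $b\le c_1\kappa$ with $c_1$ small. Under doubling, $E=Y-X_{j-1}$ has rank at most $b$, so $\|Z-H\|\le\|Z-E\|$. As in the usual analysis of hard thresholding, expanding this and using (G4) gives
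$$\|H-E\|^2\le2\langle Z-E,H-E\rangle\le C\sqrt{b/\kappa}\,\|E\|\|H-E\|.$$
By (G4) again, $\|\rho-\mathcal MH\|\le C\sqrt{b/\kappa}\,\|\rho\|\le\frac12\|\rho\|$ and $\|H\|\le2\|\mathcal MH\|$. ∎

**Proposition 12.** *Fix a schedule, $\iota\in(0,1]$, and $N$ with $N\ln n\le c\iota^2n$. With probability at least $1-\mathrm e^{-c\iota^2n}$, the following holds for every $j\ge0$ such that $r+b_1+\dots+b_{j+1}\le N$ and, if $j\ge1$, $\cos\phi_j\ge\iota$. Any set $S$ of $s\ge1$ singular pairs of $H_{j+1}$ satisfies*
$$\operatorname{vol}(P_{U_j^\perp}u_S),\ \operatorname{vol}(P_{V_j^\perp}v_S)\ \ge\ \Big(c\iota^2\sqrt{\tfrac s{s+\kappa}}\Big)^s.$$

*Proof.* We treat the left vectors. Write $U=U_j$ and $P=P_{U^\perp}$. By Lemma 9,
$$Z:=\frac{\sqrt\kappa}{\|\rho_j\|}Z_j=\Lambda+W,\qquad W=\frac1{\sqrt n}\sum_{i\le j}\lambda_iG_i,\qquad\lambda_i=\frac{\|\Delta_i\|}{\|\hat\rho_j\|}.$$
Here $P\Lambda=0$, $\operatorname{rank}\Lambda\le N$ and $\sum\lambda_i^2=1$. By (5), $\lambda_j\ge\iota$.

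*Step 1: the spectrum of $W$.* Let $\epsilon$ be a small constant multiple of $\iota$, fixed in Step 2, and let $p=\lfloor\epsilon^2n/18\rfloor$. The hypothesis on $N$ ensures $N\le p/4$. We claim:

1. $\|W\|_{\rm op}\le3$.
2. $\sigma_{\lfloor n/4\rfloor}(W)\ge1/3$.
3. $\|W^\top x\|\le\epsilon\|x\|$ on some subspace of dimension $2p$.

For a deterministic unit vector $\lambda$, the matrix $\sqrt n\,W$ is standard Gaussian. The three claims then hold with $2.5$, $0.4$ and $0.9\epsilon$ in place of $3$, $1/3$ and $\epsilon$, except with probability $\mathrm e^{-cp}$. For the second, use $\lfloor n/4\rfloor$ columns. For the third, use the orthogonal complement of the first $n-2p$ columns, on which $\sqrt n\,W^\top$ acts as a $2p\times2p$ standard Gaussian matrix.

When all $\|G_i\|_{\rm op}\le3\sqrt n$, the map $\lambda\mapsto W$ is $3\sqrt N$-Lipschitz in the spectral norm. A net of size $\mathrm e^{CN\ln n}$ therefore extends the claims to all unit $\lambda$, including the random one above.

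*Step 2: the selected singular space.* We show that
$$\|PZv\|\ge c\iota^2\tag{8}$$
for every unit $v$ in the row space of $H_{j+1}$.

By the second claim, $\sigma_N(Z)\ge\sigma_{2N}(W)\ge1/3$. So $v=Z^\top x$ with $\|x\|\le3$. Let $R$ be the row space of $P_UZ$, which has dimension at most $N$. Put $D=ZP_{R^\perp}=PWP_{R^\perp}$ and $y=P_Rv$. Then
$$v=y+D^\top x,\qquad\xi:=PZv=PWy+DD^\top x.$$
It follows that
$$1-\|y\|^2=\langle x,DD^\top x\rangle\le3\|\xi\|+9\|y\|.$$
Thus either $\|\xi\|\ge1/6$, in which case (8) holds, or $\|y\|\ge1/20$. Assume the latter.

Let $Q$ be the spectral projection of $DD^\top$, acting on $U^\perp$, for the eigenvalues at most $\epsilon^2$. By the third claim, its rank is at least $2p-N\ge p$.

Condition on $\mathcal G_j$ and $P_UG_j$, which fixes $R$. Then condition on $PG_jP_{R^\perp}$, which fixes $D$ and $Q$. The block $QG_jP_R$ is still standard Gaussian. If $\operatorname{rank}Q\ge p$ and $\lambda_j\geq\iota$, Lemma 8 shows that, except with probability $\mathrm e^{-p}$,
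$$\|QWy'\|\ge c_2\iota\epsilon\|y'\|\qquad\text{for all }y'\in R.$$
The constant $c_2\le1$ does not depend on $\epsilon$. Hence
$$\|\xi\|\ge\|Q\xi\|\ge c_2\iota\epsilon/20-3\epsilon^2.$$
Choosing $\epsilon=c_2\iota/120$ proves (8).

*Step 3: volumes.* The singular triples of $Z$ satisfy $Pu_i=PZv_i/\sigma_i$, and the $v_i$ are orthonormal. So (8) gives $\operatorname{vol}(Pu_S)\ge(c\iota^2)^s/\prod_{i\in S}\sigma_i$. By (G3),
$$\sum_{i\in S}\sigma_i^2\le\kappa(\beta_s+2)^2\le8(s+\kappa).$$
The AM–GM inequality and a union bound over $j$ finish the proof. ∎

In the next two proofs we list the singular pairs of $Y,H_1,\dots,H_j$ in $j+1$ groups. The volume of a subset of left factors is at least the product, over the groups, of its volumes after projecting away all earlier groups. The same holds for the right factors.

*Proof of Proposition 6.* By Proposition 11, we may apply Proposition 12 with $\iota=1/(16\sqrt\kappa)$. The list then satisfies the hypothesis of Theorem 1 with $g=c\kappa^{-3/2}$. Conclude as in the proof of Theorem 2. ∎

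*Proof of Theorem 5.* Normalize $\|Y\|=1$. By Proposition 11 and (4), the vectors $\mathcal MH_j$ are linearly independent. So the algorithm terminates within $m$ iterations.

*Upper bound.* Let $j_0$ be the largest $j$ with $r2^j\le c_1\kappa$, so that $j_0=\ell+O(1)$. For $1\le j\le j_0$, (G4), (3) and Proposition 11 give
$$\|Y-X_j\|\le2\|\rho_j\|\le C^j\prod_{i\le j}(2^i/\kappa)^{1/2}=2^{-j(2\ell-j)/4+O(j)}.\tag{9}$$
For every $j$, (4) and Proposition 11 give
$$\|X_j-X_{j-1}\|\le C_1^j\|\rho_{j-1}-\rho_j\|\le C_1^j\|\rho_{j-1}\|.$$
Since $n\ge\kappa^2$ and $\kappa$ is large, $\sin\phi_j\le1/(2C_1)$ for all $j\ge j_0+O(1)$. Summing a geometric series yields
$$\|X_j-X_i\|\le C\,C_1^i\|\rho_i\|\qquad(j\ge i\ge j_0).$$
With $i=j_0$, this shows that $\|Y-X_j\|\le2^{-\ell^2/4+O(\ell)}$ for all $j\ge j_0$.

*Lower bound for $j\le j_1:=\lceil3\ell/2\rceil$.* The list has at most $r2^j\le2r\kappa^{3/2}\le2rn^{3/4}$ pairs. So Proposition 12 applies with a constant $\iota$.

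Consider a subset $S$ of size $s$ with $s_i$ members in group $i$. The entropy bound $\prod_i(s_i/s)^{s_i}\ge(j+1)^{-s}$ gives
$$\operatorname{vol}(u_S),\ \operatorname{vol}(v_S)\ge\prod_i\Big(c\sqrt{\tfrac{s_i}{s+\kappa}}\Big)^{s_i}\ge g(s)^s,\qquad g(x)=c\sqrt{\frac{x}{(j+1)(x+\kappa)}}.\tag{10}$$
For this $g$ we have $\gamma(x)=\frac12(\ell-\lg x)_++O(\lg(j+1))$. Apply Theorem 1 and substitute $z=\lg y$ in the integral defining $w$. The factor $\mathrm e^{-\gamma(1)}$ and the passage to the Frobenius norm each cost $2^{O(\ell)}$. We obtain
$$\lg\|Y-X_j\|\ge-\frac12\int_0^{j}(\ell-z)_+\,dz-O\big(\ell+j\lg(j+1)\big).$$
The main term equals $-\bar\jmath(2\ell-\bar\jmath)/4$, and $j\le2\bar\jmath$. This is the claimed bound.

*Lower bound for $j>j_1$.* By Proposition 11, the iterations from $j_0$ to $j_1$ reduce the residual by a further factor of at most
$$\prod_{j_0<i\le j_1}C(\kappa/b_i)^{1/4}=2^{-\ell^2/32+O(\ell)}.$$
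The bound on $\|X_j-X_i\|$ with $i=j_1$ therefore gives $\|X_j-X_{j_1}\|\le2^{-\ell^2/4-\ell^2/32+O(\ell)}$. We have just shown that $\|Y-X_{j_1}\|\ge2^{-\ell^2/4-O(\ell\lg\ell)}$. For large $\kappa$, it follows that $\|Y-X_j\|\ge\frac12\|Y-X_{j_1}\|$ for every later iterate, including the final one. ∎
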